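# Tracking the Best Causal Strategy Is PSPACE-complete: Movement Costs, Memory, and Transaction Fees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well an efficient algorithm can track a changing environment when it pays for moving. Our benchmark is the best causal strategy in a known stochastic environment, which stays meaningful when the path length is linear in the horizon $T$. The problems we consider are convex, and they are solvable in polynomial time when movement is free. We prove that with movement costs, approximating the optimal average cost to inverse-polynomial accuracy is PSPACE-complete. This holds for Euclidean movement costs driven by an explicit Markov chain, and for time-varying coordinate-wise costs with i.i.d. rounds. Our main application is that *growth-optimal investment under proportional transaction costs is PSPACE-complete, even in an explicitly given i.i.d. market with small price moves*. In all three settings, a polynomial-time algorithm with regret $T^{1-\delta}$ exists if and only if $\mathrm{BPP}=\mathrm{PSPACE}$. Regret $T/\log T$ is attainable in polynomial time, and under a standard worst-case assumption only the power of the logarithm can be improved.

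## 1 Introduction

In online convex optimization (OCO) with movement costs, a learner pays a convex loss in each round and a penalty for the distance between consecutive decisions. Qiu et al. (2026) allow the penalty coefficients $\lambda_t$ to change over time. They give an efficient algorithm whose dynamic regret has leading term $\widetilde O\big(\sqrt{(M^2+MP_T)(T+\sum_t\lambda_t)}\big)$, for comparators of norm at most $M$ and path length $P_T$. Their motivating example is a trader who follows shifting market regimes while paying fluctuating fees.

When the regimes never stop shifting, a good strategy moves at a constant rate. Then $P_T=\Theta(T)$, and path-length bounds give no sublinear guarantee. This cannot be avoided against comparators chosen in hindsight. The natural benchmark in such an environment is instead the best *causal* strategy, which may move as often as it likes, pays the same fees, and cannot see the future.

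If the law of the environment is known, there is no statistical obstacle to matching this benchmark. The objective is convex in the strategy, and the learner has no influence on the environment. Nevertheless, no efficient general method is known, even for i.i.d. markets with proportional fees. This leads to the question:

> *Can an efficient algorithm match the best causal strategy in a convex problem with movement costs?*

**Contributions.** We show that the answer is no unless $\mathrm{BPP}=\mathrm{PSPACE}$. Approximating the optimal cost is PSPACE-complete in each of three settings:

1. The Euclidean model of Qiu et al. (2026), with losses and coefficients driven by an explicit Markov chain (Theorem 4.1).
2. OCO with time-varying coordinate-wise movement costs and i.i.d. rounds (Theorem 4.2). Here the optimal long-run cost is hard to approximate within any factor.
3. Portfolio selection with a single proportional fee, in an i.i.d. market whose prices move by at most 1% per day, or any other fixed percentage (Theorem 5.1).

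We also determine the regret attainable in polynomial time (Theorem 5.2). With a prefactor that is a fixed polynomial in the instance size, it is $T/(\log T)^{\Theta(1)}$, unless PSPACE has subexponential randomized algorithms. All lower bounds allow the learner to know the environment, and all rest on worst-case assumptions.

The main difficulty is that convexity lets a learner hedge between discrete choices, which defeats the usual reductions from quantified formulas. We use the fact that the interactive proof for PSPACE stays sound against a prover who hedges. Movement costs then bind the learner to its earlier messages.

### 1.1 Related works

**OCO with movement costs.** Dynamic regret bounds are due to Zhang et al. (2021) for fixed coefficients and to Qiu et al. (2026) for time-varying ones. Jacobsen et al. (2026) obtain such bounds on every interval. Movement costs are also the standard route to OCO with memory (Anava et al., 2015). Optimal causal strategies are known when both the losses and the movement costs are quadratic (Gârleanu and Pedersen, 2013; Bhuyan et al., 2024).

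**Portfolio selection.** Without fees, the growth-optimal strategy in an i.i.d. market solves one convex program (Kelly, 1956). Universal portfolios compete with fixed portfolios on every sequence (Cover, 1991), and this can be done efficiently (Jézéquel et al., 2022). Blum and Kalai (1999) add fees, and Zhang et al. (2026) allow moving comparators. The study of optimal strategies under fees goes back to Magill and Constantinides (1976) and Davis and Norman (1990). With several assets, existing approaches solve a high-dimensional dynamic program (Akian et al., 2001; Muthuraman and Kumar, 2006) or use heuristics (Brown and Smith, 2011). We know of no earlier hardness result for this problem.

**Hardness of stochastic optimization.** Many *discrete* problems under uncertainty are PSPACE-hard, even to approximate (Papadimitriou, 1985; Condon et al., 1997; Papadimitriou et al., 2021). For stochastic linear programs, Dyer and Stougie (2006) prove PSPACE-hardness when the probabilities depend on the decisions. Hanasusanto et al. (2016) prove #P-hardness of two-stage programs at high accuracy. Shapiro and Nemirovski (2005) argue that multistage programs should be intractable at moderate accuracy.

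We use the protocol of Lund et al. (1992) and Shamir (1992), in the form given by Shen (1992). Its soundness against fractional messages is close in spirit to soundness against no-signaling provers (Ito et al., 2009).

## 2 Problem Setting

An instance $\mathcal I$ consists of a finite set $\mathcal E$ of *regimes*, a Markov chain $(e_t)_{t\ge1}$ on $\mathcal E$, a decision set $\mathcal W$, an initial decision $w_0$, and cost functions $\ell_e$. In round $t$ the learner observes $e_t$, chooses $w_t\in\mathcal W$, and pays $\ell_{e_t}(w_{t-1},w_t)$. The instance is *i.i.d.* if its regimes are. We consider three kinds of cost.

- **Euclidean.** Here $\mathcal W=[0,1]^n$ and $\ell_e(w',w)=f_e(w)+\lambda_e\|w-w'\|$.
- **Coordinate-wise.** Here $\mathcal W=[0,1]^n$ and $\ell_e(w',w)=f_e(w)+\sum_i\lambda_{e,i}|w_i-w'_i|$.
- **Market.** Here $\mathcal W$ is the simplex of portfolios on $n$ assets. Regime $e$ carries the price relatives $x_e\in[\frac12,\frac32]^n$ of the day just ended. The trader rebalances from $\pi'$ to $\pi$ and loses a fraction $c\in[0,\frac12]$ of each sale. Wealth is multiplied by the unique $\alpha$ satisfying
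$$\alpha+c\,\|(x_e\odot\pi'-\alpha\pi)_+\|_1=\langle x_e,\pi'\rangle, \tag{1}$$
and $\ell_e(\pi',\pi)=-\log\alpha$.

In the first two cases, each $f_e$ is a maximum of explicitly listed affine functions, the movement coefficients are nonnegative, and $w_0$ is the center of the cube.

A strategy is *causal* if $w_t$ is a function of $e_1,\dots,e_t$ and an independent random seed. Let $V_T$ be the infimum of the expected total cost over causal strategies. The regret of a learner is
$$R_T\triangleq\mathbb E\sum_{t=1}^T\ell_{e_t}(w_{t-1},w_t)-V_T .$$
This is the expected dynamic regret against the best causal comparator, with both sides paying for their movement.

**Remark 2.1.** Qiu et al. (2026) work on $\mathbb R^n$ and announce only $\lambda_t$ before round $t$. Our lower bounds apply to that protocol as well. Adding a large enough multiple of the distance to the cube to each loss ensures that clipping to the cube never increases the cost. Also, announcing $\lambda_t$ reveals $e_t$ if distinct regimes have distinct coefficients. Theorem 4.1 permits this. In Theorem 4.2 it suffices to append an unused coordinate whose coefficient names the regime.

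**Goal.** The size $|\mathcal I|$ is the length of the description of $\mathcal I$, with all numerators and denominators written in *unary*. Thus no hardness below comes from large or very precise numbers. A learner is *efficient* if, given $\mathcal I$ and $T$, it runs in randomized time polynomial in $|\mathcal I|$ and $T$. We ask what regret an efficient learner can guarantee.

**Definition 2.2.** A family of instances is *hard* if, from any quantified Boolean formula $\Phi$, one can compute in polynomial time an instance in the family and rationals $\beta$, $\gamma>0$ and $b\ge1$ with the following properties. The numbers $1/\gamma$ and $b$ are polynomially bounded, and for every $T$,
$$\Phi\text{ true}\ \Rightarrow\ V_T\le\beta T+b,\qquad\quad \Phi\text{ false}\ \Rightarrow\ V_T\ge(\beta+\gamma)T-b .$$

**Other notation.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, $\odot$ for the coordinate-wise product, and $\mathbf 1_r$ for the indicator vector of $r$. In reductions, "polynomially bounded" refers to the length of $\Phi$.

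## 3 A Convex Verifier for PSPACE

In the interactive proof for PSPACE, a prover sends low-degree polynomials and a verifier answers with random challenges. We arrange for the degree to be at most three and the field to have polynomial size. A message can then be written as an indicator vector of polynomial length, and the verifier's checks become linear inequalities.

A fractional prover spreads mass over many polynomials. If the initial claim is false, the inequalities allow mass to reach the correct claim only when a challenge makes a wrong polynomial agree with the right one. This is unlikely for each wrong polynomial, so by linearity of expectation spreading the mass does not help.

The next lemma states this in the form we need. The coordinates of a transcript are split into blocks $B_0,\dots,B_m$, where $B_j$ is written after the $j$-th challenge. We measure revisions of earlier blocks by
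$$\delta_j(y,y')\triangleq\max\{|y_i-y_i'| : i\in B_0\cup\dots\cup B_{j-1}\}.$$

**Lemma 3.1.** *From a quantified Boolean formula $\Phi$ one can compute in polynomial time:*

- *polynomially bounded integers $m$, $N$, $1/\kappa$ and a polynomially bounded prime $q$;*
- *a partition of $[N]$ into blocks $B_0,\dots,B_m$;*
- *a function $F:[0,1]^N\to\mathbb R_+$, given as a maximum of affine functions;*
- *affine functions $\chi_{j,r}:[0,1]^N\to\mathbb R_+$, for $j\in[m]$ and $r\in\mathbb F_q$, where $\chi_{j,r}$ depends only on block $B_j$.*

*All coefficients are polynomially bounded integers, and the following hold.*

*(a) If $\Phi$ is true, there is a map $y^*:\mathbb F_q^m\to\{0,1\}^N$ such that block $B_j$ of $y^*(r_{1:m})$ depends only on $r_{1:j}$, and $F$ and all $\chi_{j,r_j}$ vanish at $y^*(r_{1:m})$.*

*(b) Suppose $\Phi$ is false. Let $y^0,\dots,y^m\in[0,1]^N$ and $r_1,\dots,r_m\in\mathbb F_q$ be random, with each $r_j$ uniform and independent of $(r_{1:j-1},y^0,\dots,y^{j-1})$. Then $\mathbb E\Psi\ge\kappa$, where*
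$$\Psi\triangleq F(y^m)+\sum_{j=1}^m\Big(\chi_{j,r_j}(y^j)+\delta_j(y^j,y^{j-1})\Big).$$

The proof is in Appendix A. The three parts of $\Psi$ charge for a rejected transcript, a misrecorded challenge, and a revised message.

## 4 Hardness of OCO with Movement Costs

To use Lemma 3.1, we must let the learner write a new block for free while charging it for revising old ones.

### 4.1 Euclidean Movement Costs

The Euclidean norm treats all directions alike, but linear losses can tilt it. Let $s\in\{\pm1\}$. Consider two consecutive rounds with losses $s\lambda w_i$ and $-s\lambda w_i$, where $\lambda$ is the movement coefficient of the second round. If the learner moves by $\Delta$ in the second round, the two losses and that movement cost add up to
$$\lambda\big(\|\Delta\|-s\Delta_i\big)\ \ge\ 0. \tag{2}$$
This vanishes exactly when the learner moves along coordinate $i$ in direction $s$. We call the two rounds an *$(i,s)$-gate*. The identity is the summation by parts behind the delay reduction of Qiu et al. (2026, Lemma 5.1), used here to cancel a movement cost.

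**Construction 1.** The environment repeats an episode of stages $j=0,\dots,m$. Stage $j$ proceeds as follows.

1. Draw a fresh uniform challenge $r_j\in\mathbb F_q$. The challenge $r_0$ is unused.
2. For each $i\in B_j$ and each $s\in\{\pm1\}$, run an $(i,s)$-gate.
3. Run one *check round*. Its loss is $0$ if $j=0$, $\chi_{j,r_j}$ if $0<j<m$, and $\chi_{m,r_m}+F$ if $j=m$.

An episode has $H=4N+m+1$ rounds. A regime consists of the position in the episode and the latest challenge, so there are $Hq$ regimes. The chain forgets earlier challenges, and it is the learner's own decision that stores them.

**Theorem 4.1.** *Euclidean instances form a hard family, with $\beta=0$. This holds if all $\lambda_e$ equal $1$, and also if the $\lambda_e$ are distinct numbers in $[1,2]$.*

The proof is in Appendix B.1.

### 4.2 Time-varying Costs with I.I.D. Rounds

Construction 1 uses the Markov chain as a clock. An i.i.d. environment has no clock, so we run all stages at once in a pipeline. Even and odd registers take turns being free, as in a two-phase shift register.

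**Construction 2.** The decision is $w=(y^0,\dots,y^m)\in[0,1]^{N(m+1)}$, and we call $y^j$ *register $j$*. Regimes $e=(\phi,r)$ are i.i.d. and uniform on $\{0,1\}\times\mathbb F_q$. Register $j$ is *free* if $j\equiv\phi\pmod 2$, and *locked* otherwise. Coordinates of free registers have movement coefficient $0$, and the others have coefficient $1$. The loss $f_e(w)$ is the maximum of the following quantities:

- the constant $0$;
- $\chi_{j,r}(y^j)$ and $\delta_j(y^j,y^{j-1})$, for each free register $j\ge1$;
- $F(y^m)$, if register $m$ is free.

**Theorem 4.2.** *Let $\gamma_0=\kappa/(6(m+2))$. If $\Phi$ is true, some causal strategy in Construction 2 has zero loss in every round and zero movement cost after the first round. If $\Phi$ is false, then $V_T\ge\gamma_0T-1$ for all $T$. Hence i.i.d. coordinate-wise instances form a hard family, with $\beta=0$.*

The proof is in Appendix B.2. Since the optimal long-run cost is either zero or at least $\gamma_0$, it is PSPACE-hard to approximate within any factor.

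**Remark 4.3.** Time variation matters here. Suppose that rounds are i.i.d., only the coefficients are announced, and they are constant. Then no causal strategy has smaller expected loss than a fixed minimizer of $\mathbb Ef_e$, and online gradient descent has regret $O(\sqrt T)$. The hardness comes from fees that fluctuate together with the losses.

## 5 Applications

### 5.1 Growth-optimal Investment with Transaction Costs

A market gives us much less control than Construction 2. There is a single fee, the objective is log-wealth, and we choose only the distribution of price moves.

**Theorem 5.1.** *Fix $\sigma$ such that $1/\sigma\ge2$ is an integer. The i.i.d. markets whose price relatives all lie in $[1-\sigma,1+\sigma]$ form a hard family.*

The fee $c$ is part of the instance, and our reduction makes it inverse-polynomially small.

*Proof sketch.* We make every asset a fair bet, so that risk can only reduce expected log-wealth. Rare price moves ensure that the riskless portfolios form a prescribed polytope. When the fee is small, a good trader stays near this polytope and minimizes turnover within it.

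Price moves also simulate time-varying costs. If an asset's price is unchanged, changing its position by $\Delta$ takes turnover $|\Delta|$. If its price has moved enough, the trader must trade in a known direction anyway, and turnover is *linear* in $\Delta$. A mirrored asset cancels the linear term, which makes the coordinate free. Leaving the term uncancelled creates a linear loss. These effects reproduce Construction 2. The full proof is in Appendix C.1. ∎

### 5.2 The Regret Attainable in Polynomial Time

**Theorem 5.2.** *The following hold for each of the three families: Euclidean instances, i.i.d. coordinate-wise instances, and i.i.d. markets.*

*(a) Given $\mathcal I$, and given $T$ and $1/\varepsilon$ in unary, estimating $V_T/T$ within $\varepsilon$ is PSPACE-hard and can be done in polynomial space. For the i.i.d. families, the same holds for $\lim_T V_T/T$.*

*(b) An efficient learner with $R_T\le|\mathcal I|^aT^{1-\delta}$, for some constants $a>0$ and $\delta\in(0,1)$, exists if and only if $\mathrm{BPP}=\mathrm{PSPACE}$.*

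*(c) There is an efficient learner with $R_T\le\mathrm{poly}(|\mathcal I|)\,T/\log T$ for all $T\ge2$.*

*(d) Assume that for some $\xi>0$, quantified Boolean formulas of length $s$ cannot be decided in bounded-error randomized time $2^{O(s^\xi)}$. Then for every $a$ there is a $p$ such that no efficient learner guarantees $R_T\le|\mathcal I|^a\,T/(\log T)^p$ for all $T\ge2$.*

The proof is in Appendix C.2. For markets, $-\lim_T V_T/T$ is the optimal growth rate. The assumption in (d) follows from the randomized exponential time hypothesis. The learner in (c) solves a scenario tree of logarithmic depth, so this classical method is optimal up to the power of the logarithm.

### 5.3 Memory, Delayed Feedback, and Multistage Programs

Qiu et al. (2026) reduce both memory and delayed feedback to movement costs. Against causal comparators, these two applications have very different complexity.

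**Corollary 5.3.** *OCO with jointly convex Lipschitz losses of memory one is a hard family. In contrast, if movement is free and regimes are revealed after any given delays, an efficient learner exactly matches the best strategy with the same information.*

*Proof.* A Euclidean cost $\ell_e$ is such a loss of memory one, so Theorem 4.1 gives the first claim. For the second, it is optimal in each round to minimize the conditional expected loss. This is a linear program whose weights come from a power of the transition matrix. ∎

Lemma 3.1 also covers the decision-independent case left open by Dyer and Stougie (2006).

**Corollary 5.4.** *It is PSPACE-hard to distinguish whether a multistage stochastic linear program has value zero or at least inverse-polynomial value. This holds with polynomially bounded integer data, relatively complete recourse, and stagewise independent randomness that enters only the right-hand sides.*

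*Proof.* At stage $j$, choose block $B_j$ in the unit cube, subject to $\chi_{j,r_j}=0$ if $j\ge1$. By Appendix A, this constraint says that a fixed sub-block equals $\mathbf 1_{r_j}$. At the last stage, pay $F$ through an epigraph variable. Apply Lemma 3.1, taking $y^j$ to be the blocks chosen so far, padded with zeros. ∎

## 6 Conclusion

Movement costs turn a tractable convex tracking problem into a PSPACE-complete one, and proportional fees do the same to Kelly investment. Efficient algorithms with polynomial convergence rates must therefore restrict the comparator, as path-length bounds do, or assume structure beyond convexity and independence.

Three cases remain open. Our markets are long-only and have finite support, so they do not cover short selling or diffusion models. Their fee decreases with the instance size, and we have not shown hardness for a fixed fee. Finally, our Euclidean result uses Markov regimes rather than i.i.d. ones.

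## A Omitted Details from Section 3 (A Convex Verifier for PSPACE)

*Proof of Lemma 3.1.* Deciding a closed prenex formula with a 3-CNF matrix is PSPACE-complete (Stockmeyer and Meyer, 1973), so we take $\Phi$ in this form. We may also assume that each variable occurs at most three times. To achieve this, replace the occurrences of each variable $X$ by new innermost existential variables $X^1,\dots,X^l$, and add the implications $X\to X^1\to\dots\to X^l\to X$. Let $\Phi$ have $k$ variables and $L$ clauses.

**Arithmetization.** This step follows Shen (1992). Set $m=k+k(k+1)/2$ and choose a prime $q\in[12m,24m]$. Represent clause $l$ over $\mathbb F_q$ by $C_l=1-\prod(1-\text{literal})$, where a literal is $X_i$ or $1-X_i$. Writing $P|_0$ and $P|_1$ for the restrictions to $X_i=0$ and $X_i=1$, define
$$\forall_iP=P|_0\,P|_1,\qquad \exists_iP=1-(1-P|_0)(1-P|_1),\qquad \mathsf L_iP=(1-X_i)P|_0+X_iP|_1 .$$
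Let $\mathsf Q_i$ be the operator of the $i$-th quantifier, and let $O_1,\dots,O_m$ be the sequence
$$\mathsf Q_1,\mathsf L_1,\ \mathsf Q_2,\mathsf L_1,\mathsf L_2,\ \dots,\ \mathsf Q_k,\mathsf L_1,\dots,\mathsf L_k .$$
Put $P_m=\prod_lC_l$ and $P_{j-1}=O_jP_j$.

Each $P_j$ has degree at most three in each variable. Indeed, $P_m$ does, the operators $\mathsf L_i$ preserve this property, and quantifiers are applied only to multilinear polynomials. Since $\mathsf L_i$ preserves values at Boolean points, $P_0$ is the constant $1$ if $\Phi$ is true and $0$ otherwise.

Fix challenges $r_{1:m}$, and let $i_j$ be the index of the variable on which $O_j$ acts. Set $a^0=0\in\mathbb F_q^k$, and obtain $a^j$ from $a^{j-1}$ by setting coordinate $i_j$ to $r_j$. Let $\mathcal P$ be the set of the $q^4$ univariate polynomials of degree at most three.

Let $p_j^*\in\mathcal P$ be the polynomial obtained from $P_j$ by fixing every variable other than $X_{i_j}$ as in $a^{j-1}$. It depends only on $r_{1:j-1}$. With $v_j^*=P_j(a^j)$, we have
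$$v_j^*=p_j^*(r_j),\qquad v_{j-1}^*=o_j(p_j^*). \tag{3}$$
Here $o_j(p)$ is $p(0)p(1)$, or $1-(1-p(0))(1-p(1))$, or $(1-a^{j-1}_{i_j})p(0)+a^{j-1}_{i_j}p(1)$, according to the type of $O_j$.

**The linear system.** A transcript $y\in[0,1]^N$ consists of vectors $\mu_j\in[0,1]^{\mathcal P}$ and $z_j\in[0,1]^{\mathbb F_q}$ for $j\in[m]$, and $\nu_l\in[0,1]^{\mathbb F_q}$ for $0\le l\le L$. The blocks are
$$B_0=\mu_1,\qquad B_j=(z_j,\mu_{j+1})\ \ (0<j<m),\qquad B_m=(z_m,\nu_0,\dots,\nu_L).$$
Set $\chi_{j,r}(y)=\|z_j-\mathbf 1_r\|_1$, which is affine on the cube. For given challenges and $v\in\mathbb F_q$, define
$$\mathrm{in}_j(v)=\sum_{p:\,o_j(p)=v}\mu_j(p),\qquad \mathrm{out}_j(v)=\sum_{p:\,p(r_j)=v}\mu_j(p),\qquad \mathrm{out}_0(v)=\mathbf 1\{v=1\}.$$
Consider the following inequalities, for all $j\in[m]$, $l\in[L]$ and $v\in\mathbb F_q$:
$$\sum_p\mu_j(p)\le1,\qquad \mathrm{in}_j(v)\le\mathrm{out}_{j-1}(v), \tag{4}$$
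$$1\le\nu_0(1),\qquad \nu_{l-1}(v)\le\nu_l\big(v\,C_l(a^m)\big),\qquad \nu_L(v)\le\mathrm{out}_m(v). \tag{5}$$

Each inequality depends on the challenges only through a fixed set $J\subseteq[m]$ of at most three indices. Write one copy of it for each value of $(r_j)_{j\in J}$, and add the *guard* $\sum_{j\in J}(1-z_j(r_j))$ to the right-hand side of that copy. This gives one polynomial-size system in $y$.

Let $F(y)$ be the largest violation in the system, or $0$ if there is none. Every variable has coefficient $0$ or $\pm1$ in every inequality, so $F$ is $1$-Lipschitz in $\|\cdot\|_1$.

**Part (a).** Let $y^*(r_{1:m})$ have $\mu_j=\mathbf 1_{p_j^*}$ and $z_j=\mathbf 1_{r_j}$, and let $\nu_l$ be the indicator of $\prod_{l'\le l}C_{l'}(a^m)$. The copies that match the challenges hold by (3) and $v_0^*=1$. In every other copy the guard is at least $1$ and the left-hand side is at most $1$. Hence $F=0$. The remaining claims follow from the definitions.

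**Part (b).** Form a transcript $y$ by taking each block $B_j$ from $y^j$ and then replacing each $z_j$ by $\mathbf 1_{r_j}$. Then
$$\|y-y^m\|_1\le\sum_j\chi_{j,r_j}(y^j)+N\sum_j\delta_j(y^j,y^{j-1}),$$
so $F(y)\le N\Psi$. The guards that match the realized challenges vanish at $y$. Therefore (4) and (5) hold at $y$ up to an additive error $F\triangleq F(y)$.

Let $\rho_j=\mathrm{out}_j(v_j^*)$ be the mass on the correct claim. Since $\Phi$ is false, $\rho_0=0$. By (3),
$$\rho_j=\mu_j(p_j^*)+\sum_{p\ne p_j^*}\mu_j(p)\,\mathbf 1\{p(r_j)=p_j^*(r_j)\}.$$
The first term is at most $\mathrm{in}_j(v_{j-1}^*)\le\rho_{j-1}+F$. For the second, $r_j$ is independent of $(\mu_j,p_j^*)$, and distinct members of $\mathcal P$ agree at no more than three points. Its expectation is thus at most $\frac3q(1+\mathbb EF)$. Summing over $j$ and using $q\ge12m$ gives
$$\mathbb E\rho_m\le m\,\mathbb EF+\tfrac14(1+\mathbb EF).$$

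On the other hand, following (5) along the true partial products gives $\rho_m\ge1-(L+2)F$. Combining the two bounds yields $\mathbb EF\ge\frac1{2(m+L+3)}$. The claim follows with $\kappa=\frac1{2N(m+L+3)}$. ∎

## B Omitted Details from Section 4 (Hardness of OCO with Movement Costs)

### B.1 Euclidean Movement Costs

*Proof of Theorem 4.1.* Use Construction 1 with any coefficients $\lambda_e\in[1,2]$ of polynomial size. The first regime of a gate determines the second, so the gate losses are well defined.

The cost $C$ of an episode is a sum of nonnegative terms. These are one term (2) for each gate, the movement costs in first rounds of gates and in check rounds, and the check losses. An unfinished episode may also contain one unmatched gate loss, of absolute value at most $2$.

Suppose $\Phi$ is true. In stage $j$, the learner sets block $B_j$ as in $y^*$, moving each coordinate in the second round of the gate with the appropriate sign. This is causal by Lemma 3.1(a), and it gives $C=0$. Hence $V_T\le2$.

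Suppose $\Phi$ is false, and fix a causal strategy and an episode. Let $y^j$ be the decision in the check round of stage $j$. These vectors and the challenges satisfy the hypothesis of Lemma 3.1(b).

Consider a move $\Delta$ in stage $j$ and a coordinate $i'\notin B_j$. In the second round of an $(i,s)$-gate,
$$\Delta_{i'}^2\le\|\Delta\|^2-\Delta_i^2=(\|\Delta\|-s\Delta_i)(\|\Delta\|+s\Delta_i)\le 2\sqrt N\,C .$$
In any other round, $\Delta_{i'}^2\le\|\Delta\|\le C$. So $|\Delta_{i'}|\le\sqrt{2NC}$ in all cases, and $\Psi\le C+H\sqrt{2NC}$. By Jensen's inequality,
$$\kappa\le\mathbb EC+H\sqrt{2N\,\mathbb EC},$$
which forces $\mathbb EC\ge\kappa^2/(8NH^2)$. Summing over episodes gives $V_T\ge\kappa^2T/(8NH^3)-3$. ∎

### B.2 Time-varying Costs with I.I.D. Rounds

*Proof of Theorem 4.2.* Suppose $\Phi$ is true. The strategy keeps a transcript of the form $y^*(\cdot)$ in every register, and begins as though every register held $y^*(0,\dots,0)$. In regime $(\phi,r)$, it sets each free register $j\ge1$ to
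$$y^*(r_1,\dots,r_{j-1},r,0,\dots,0),$$
where $r_{1:j-1}$ are the first challenges of the transcript in register $j-1$. By Lemma 3.1(a) the loss is zero. After round $1$, only free registers move.

Suppose $\Phi$ is false, and fix a causal strategy. Condition on the phases $\phi_1,\dots,\phi_T$, which leaves the challenges i.i.d. and uniform. Split the rounds into maximal runs of equal phase.

Consider $m+1$ consecutive runs, the first of phase $0$, and number them $0,\dots,m$. Let $y^j$ be the content of register $j$ in the last round of run $j$, and let $r_j$ be the challenge in that round. Lemma 3.1(b) applies, so $\Psi$ has conditional expectation at least $\kappa$.

During run $j\ge1$, register $j$ is free and register $j-1$ is locked. The loss in the last round of the run is therefore at least $\chi_{j,r_j}(y^j)$, and at least $F(y^m)$ if $j=m$. By the triangle inequality, that loss plus the movement cost of the run is at least $\delta_j(y^j,y^{j-1})$. So $\Psi$ is at most three times the cost of these runs.

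Any $m+2$ consecutive runs contain such a group, all costs are nonnegative, and the expected number of runs is $(T+1)/2$. Hence
$$V_T\ge\frac\kappa3\Big(\frac{T}{2(m+2)}-1\Big)\ge\gamma_0T-1. \qquad ∎$$

## C Omitted Details from Section 5 (Applications)

### C.1 Growth-optimal Investment with Transaction Costs

We first separate the daily cost into risk and turnover. Define
$$\tau(x,\pi',\pi)\triangleq\frac12\Big\|\frac{x\odot\pi'}{\langle x,\pi'\rangle}-\pi\Big\|_1\in[0,1].$$

**Lemma C.1.** *A market cost $\ell$ with price relatives $x$ satisfies*
$$0\le\ell(\pi',\pi)+\log\langle x,\pi'\rangle-c\,\tau(x,\pi',\pi)\le2c^2 .$$
*Moreover, in $\|\cdot\|_1$, the function $\tau$ is $3$-Lipschitz in $\pi'$ and $\frac12$-Lipschitz in $\pi$.*

*Proof.* Write $\alpha=(1-\varphi)\langle x,\pi'\rangle$ and $\hat\pi=x\odot\pi'/\langle x,\pi'\rangle$. Equation (1) becomes $\varphi=c\|(\hat\pi-(1-\varphi)\pi)_+\|_1$. Thus $0\le\varphi\le c$. Since $\|(\hat\pi-\pi)_+\|_1=\tau$, we get $c\tau\le\varphi\le c\tau+c^2$. The first claim follows from $\varphi\le-\log(1-\varphi)\le\varphi+\varphi^2$.

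Changing $\pi'$ by $\Delta$ changes $\hat\pi$ by at most $2\|x\odot\Delta\|_1/\langle x,\pi'\rangle\le6\|\Delta\|_1$. This gives the Lipschitz bound in $\pi'$, and the bound in $\pi$ is immediate. ∎

*Proof of Theorem 5.1.* We start from Construction 2, which has $S=2q$ equally likely regimes. Every parameter introduced below is a ratio of polynomially bounded integers.

**Step 1: a polytope.** Compute an integer $M\ge4$ such that $f_e\le M/4$ on the cube for all $e$. Add one coordinate $\zeta_e$ for each regime, write $u=(w,\zeta)\in\mathbb R^d$, and set
$$\mathcal U=\{u\in[0,1]^d:\ f_e(w)\le M\zeta_e\ \text{ for all }e\}.$$
Describe $\mathcal U$ by affine inequalities $g_1,\dots,g_K\ge0$, one for each facet of the cube and one for each affine piece of each $f_e$. At the center $u^\circ$ of the cube, every $g_k$ is at least $\frac12$. Compute an integer $G$ such that every $g_k$ is at most $G/2$ on the cube. Finally, set
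$$\varepsilon=\frac{\gamma_0}{12M},\qquad Q=1+\frac2\sigma,\qquad Z=6Qd+\varepsilon,\qquad\theta=\frac\varepsilon Z .$$

**Step 2: assets.** There are $n=6d+2K$ assets. Each has a *level* that is affine in $u$.

- Each coordinate $i$ has a *plus triple* of assets at level $Q+u_i$, and a *minus triple* at level $Q-u_i$.
- Each inequality $k$ has two *slack assets*, at levels $\frac\varepsilon K\cdot\frac{g_k(u)}G$ and $\frac\varepsilon K\big(1-\frac{g_k(u)}G\big)$.

The levels sum to $Z$. Let $\Pi(u)$ be the vector of levels divided by $Z$. Then $\Pi(u)\ge0$ if and only if $u\in\mathcal U$. The initial portfolio is $\Pi(u^\circ)$, all of whose entries are at least $\omega\triangleq\varepsilon/(2GKZ)$.

For a portfolio $\pi$, let $U(\pi)_i$ be $Z$ times the weight of the first asset in the plus triple of $i$, minus $Q$. Then $U(\Pi(u))=u$. On the simplex, the affine function $\pi_j-\Pi(U(\pi))_j$ can be written as $\langle b_j,\pi\rangle$, and it vanishes on $\Pi(\mathcal U)$. Let $A\ge1$ be an integer upper bound on all $\|b_j\|_\infty$.

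Let $D(\pi)$ be the $\ell_1$ distance from $\pi$ to $\Pi(\mathcal U)$, and let $\varrho=\max_j|\langle b_j,\pi\rangle|$. We claim that
$$D(\pi)\le\Gamma\varrho,\qquad\text{where }\Gamma\triangleq n+2/\omega. \tag{6}$$
Indeed, all entries of $\Pi(U(\pi))$ are at least $-\varrho$. So the vector
$$\frac{\Pi(U(\pi))+(\varrho/\omega)\,\Pi(u^\circ)}{1+\varrho/\omega}$$
is nonnegative. It lies in the image of the affine map $\Pi$, hence in $\Pi(\mathcal U)$. Its distance from $\pi$ is at most $n\varrho+2\varrho/\omega$.

**Step 3: the market.** Each day draws a uniform regime $e$ of Construction 2. Independently, the day is an *audit* with probability $\theta$, and *ordinary* otherwise. We regard all of a day's draws as its market regime. This does not change $V_T$, since a trader who sees only prices can sample the draws from their conditional law.

On an audit day, $x=\mathbf 1\pm\sigma b_j/A$, with $j\in[n]$ and the sign uniform. Here $\mathbf 1$ is the all-ones vector.

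On an ordinary day, draw a uniform cyclic shift $\psi$ of $(\frac12,\frac12,-1)$. Slack assets have price relative $1$. A triple with sign $s\in\{-1,0,1\}$ has price relatives $\mathbf 1+s\sigma\psi$. The signs are given in the table, whose last column is derived in Step 4.

| Coordinate, in regime $e$ | Plus triple | Minus triple | $Z\times$ turnover |
|---|---|---|---|
| locked coordinate of $w$ | $0$ | $0$ | $3\lvert u_i-u'_i\rvert$ |
| $\zeta_e$ | $-1$ | $+1$ | $2\sigma Q+u_i-u'_i$ |
| any other | $+1$ | $+1$ | $2\sigma Q$ |

All price relatives lie in $[1-\sigma,1+\sigma]$, and $\mathbb Ex=\mathbf 1$. Every $\pi\in\Pi(\mathcal U)$ has $\langle x,\pi\rangle=1$ on every day.

For a general portfolio $\pi$, apply $-\log(1+z)\ge-z+z^2/4$, valid for $|z|\le\frac12$, to $z=\langle x,\pi\rangle-1$. The linear term has mean zero. Keeping only the audit days in the quadratic term and using (6) gives
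$$\mathbb E\big[-\log\langle x,\pi\rangle\big]\ge\eta D(\pi)^2,\qquad\text{where }\eta\triangleq\frac{\theta\sigma^2}{4nA^2\Gamma^2}\le1. \tag{7}$$
We set the fee to $c=\varepsilon\eta/(4Z)$.

**Step 4: turnover inside the polytope.** Consider rebalancing from $\Pi(u')$ to $\Pi(u)$ on an ordinary day, where $u',u\in\mathcal U$. A triple goes from some level $Y\ge Q-1$ to level $Y+\Delta$, with $|\Delta|\le1$.

If its sign is $0$, it trades a total of $3|\Delta|$, in units of levels. If its sign is $s=\pm1$, then $|\sigma\psi_jY|\ge1\ge|\Delta|$ for $j=1,2,3$. It therefore trades
$$\sum_{j=1}^3|s\sigma\psi_jY-\Delta|=2\sigma Y-s\Delta .$$
Adding the two triples of a coordinate and halving gives the last column of the table.

Let $d_e$ be the number of coordinates in the last two rows. The triples together contribute
$$h_e(u',u)\triangleq2\sigma Qd_e+3\sum_i\lambda_{e,i}|w_i-w'_i|+\zeta_e-\zeta'_e\ \in[0,Z]$$
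to $Z\tau$. The slack assets contribute between $0$ and $\varepsilon$.

Now take any causal sequence $u_t=(w_t,\zeta_t)\in\mathcal U$ with $u_0=u^\circ$. Put $h_t=h_{e_t}(u_{t-1},u_t)$ and $\tilde\tau_t=\tau(x_t,\Pi(u_{t-1}),\Pi(u_t))$. On audit days, both $h_t$ and $Z\tilde\tau_t$ lie in $[0,Z]$. Since $\theta Z=\varepsilon$,
$$\mathbb Eh_t-\varepsilon\le Z\,\mathbb E\tilde\tau_t\le\mathbb Eh_t+2\varepsilon. \tag{8}$$

Let $\bar\zeta_t$ be the average of the coordinates of $\zeta_t$. As $e_t$ is uniform and independent of the past, $\mathbb E\zeta_{t-1,e_t}=\mathbb E\bar\zeta_{t-1}$. Shifting the index then gives
$$\Big|\,\mathbb E\sum_{t=1}^T(\zeta_{t,e_t}-\zeta_{t-1,e_t})-\mathbb E\sum_{t=1}^T(\zeta_{t,e_t}-\bar\zeta_t)\Big|\le1. \tag{9}$$
Membership in $\mathcal U$ also gives
$$\zeta_{t,e_t}-\bar\zeta_t\ge\Big(1-\frac1S\Big)(\zeta_{t,e_t}-1)\ge\frac{f_{e_t}(w_t)}{2M}-\Big(1-\frac1S\Big). \tag{10}$$
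Define the computable constant $\bar h=2\sigma Q\,\mathbb E d_e-(1-1/S)$.

**Step 5: $\Phi$ is true.** Let $w_t$ follow the strategy of Theorem 4.2. Set $\zeta_{t,e_t}=0$ and all other coordinates of $\zeta_t$ to $1$. Then $u_t\in\mathcal U$, and (10) holds with equality. By (9),
$$\mathbb E\sum_th_t\le\bar hT+3d+1 .$$
The trader holds $\Pi(u_t)$, whose gross return is always $1$. Lemma C.1, (8), and $2cZ\le\varepsilon$ give
$$\frac Zc\,V_T\le(\bar h+3\varepsilon)T+3d+1. \tag{11}$$

**Step 6: $\Phi$ is false.** Fix any causal trading strategy $(\pi_t)$. By conditioning on its seed, we may take it to be deterministic. Let $D_t=D(\pi_t)$, and let $\Pi(u_t)$ be a nearest point of $\Pi(\mathcal U)$ to $\pi_t$. Lemma C.1 and (7) show that the expected total cost is at least
$$\mathbb E\sum_{t=1}^T\Big(c\tilde\tau_t+\eta D_{t-1}^2-3cD_{t-1}-\frac c2D_t\Big)\ \ge\ c\,\mathbb E\sum_{t=1}^T\tilde\tau_t-\frac{4c^2}\eta T-c .$$
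Here we used $\eta D^2-4cD\ge-4c^2/\eta$ and $D_T\le2$.

The $w$-parts of $(u_t)$ form a causal strategy in Construction 2, with the other daily draws serving as its seed. Its expected cost there is at least $\gamma_0T-1$ by Theorem 4.2. So (9) and (10) give
$$\mathbb E\sum_th_t\ge\bar hT-1+\frac{\gamma_0T-1}{2M}\ge(\bar h+6\varepsilon)T-2 .$$
Combining the last two displays with (8) and $4cZ/\eta=\varepsilon$ yields
$$\frac Zc\,V_T\ge(\bar h+4\varepsilon)T-Z-2. \tag{12}$$

Inequalities (11) and (12) give Definition 2.2, with $\beta=c(\bar h+3\varepsilon)/Z$, $\gamma=c\varepsilon/Z$ and $b=1$. ∎

### C.2 The Regret Attainable in Polynomial Time

*Proof of Theorem 5.2.* There is a polynomial $\Lambda$ in $|\mathcal I|$ that bounds both the absolute values and the Lipschitz constants of all costs. For markets, this holds because $\alpha\in[\frac14,\frac32]$ and the left-hand side of (1) has slope at least $\frac12$ in $\alpha$. In particular, changing the initial decision changes the optimal value by at most $2\Lambda$.

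**Part (a).** Theorems 4.1, 4.2 and 5.1 show that the three families are hard. For $T\ge8b/\gamma$, an estimate of $V_T/T$ within $\gamma/4$ decides $\Phi$.

For the upper bound, round all decisions to a grid in $\mathcal W$ of mesh inverse-polynomial in $|\mathcal I|$, $T$ and $1/\varepsilon$. Round the costs to a similar precision. This preserves causality and changes total costs by at most $\varepsilon/2$. The Bellman recursion on the grid has depth $T$, and each level needs polynomially many bits. Depth-first evaluation therefore computes its value and an optimal next decision in polynomial space.

For i.i.d. instances, concatenating and splitting strategies gives $|V_{T+T'}-V_T-V_{T'}|\le2\Lambda$. Hence $\lim_T V_T/T$ exists and is within $2\Lambda/T$ of $V_T/T$. Both claims transfer to the limit.

**The lower bounds in (b) and (d).** Take the instance built from $\Phi$. Suppose a learner has $R_T\le\gamma T/4$ at some horizon $T\ge8b/\gamma$. Its expected average cost is at most $\beta+3\gamma/8$ if $\Phi$ is true, and at least $\beta+7\gamma/8$ otherwise. By Hoeffding's inequality, $O(\Lambda^2/\gamma^2)$ independent simulations decide $\Phi$ with bounded error.

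Under the guarantee in (b), a polynomial horizon suffices, so $\mathrm{PSPACE}\subseteq\mathrm{BPP}$. Under the guarantee in (d), it suffices that $T\ge8b/\gamma$ and $\log T\ge(4|\mathcal I|^a/\gamma)^{1/p}$. For $p$ large enough in terms of $a$ and $\xi$, the simulations then take time $2^{O(s^\xi)}$, contrary to the assumption.

**The converse in (b).** The polynomial-space strategy from (a), with $\varepsilon=1$, has regret at most $1$. If $\mathrm{BPP}=\mathrm{PSPACE}$, its decisions can be computed in randomized polynomial time. Amplify until the total failure probability is at most $1/(2\Lambda T)$, and play $w_0$ whenever an output is invalid. The resulting efficient learner has $R_T\le2$.

**Part (c).** Split time into blocks of length
$$H'=\max\Big\{1,\Big\lfloor\frac{\log T}{\log(2|\mathcal E|)}\Big\rfloor\Big\}.$$
After observing the first regime of a block, form the tree of regime histories within the block. It has at most $T$ nodes. Compute a strategy on this tree with expected cost within $1$ of optimal, and follow it.

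For the first two families, this is a convex program of polynomial size. For markets, use the unnormalized holdings $\mathsf h\ge0$ at the nodes as variables, starting from unit wealth. Maximize the expected value of $\log\sum_i\mathsf h_i$ at the leaves, subject to the convex constraints
$$\sum_i\mathsf h_i+c\,\|(x\odot\mathsf h'-\mathsf h)_+\|_1\le\langle x,\mathsf h'\rangle,$$
where $\mathsf h'$ denotes the preceding holdings. Every strategy gives a feasible point. Conversely, normalizing a feasible point gives a strategy with at least as much wealth, because the left-hand side of (1) increases in $\alpha$. We may require leaf wealth at least $4^{-H'}$, so the ellipsoid method solves the program to the required accuracy in polynomial time.

By the Markov property, the conditional expected cost of any causal comparator on the block is at least the value of the tree minus $2\Lambda$. Therefore
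$$R_T\le(2\Lambda+1)\Big\lceil\frac T{H'}\Big\rceil=O\Big(\frac{\Lambda\,T\log(2|\mathcal E|)}{\log T}\Big). \qquad ∎$$
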